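\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1:}}

\title{\LARGE \bf A Minimax Optimal Observation Strategy for the \\ Nonstochastic Multi-agent Multi-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We determine the minimax regret of a multi-agent multi-armed bandit problem in which rewards vary arbitrarily in time and an agent pays $c$ whenever it looks at the current choice and reward of a neighbor. Consider $N$ options, a horizon $T\ge N$, and $K$ agents on a connected graph of radius at most $\sqrt T$. We prove that, up to logarithmic factors, the optimal total regret per agent is
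$\sqrt{(1+N/K)T}+\min\{\sqrt{cT},\,(cN^2T^2)^{1/5},\,cN,\,\sqrt{NT}\}$.
In particular, the regret of a centralized team can be reached with an observation regret that is only polylogarithmic in $T$. We obtain this from matching upper and lower bounds on the trade-off between sampling regret and number of observations. The trade-off has a threshold near $N$ observations per agent, where the regret can drop by a factor of order $N^{1/4}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Members of a group can learn faster by watching one another, but watching takes resources. It also differs from exchanging messages. An observer sees only what its neighbor is doing at that moment, and it must decide to look before it knows whether there is anything to see. A neighbor that has made a discovery cannot attract its attention. A basic question is how much of the benefit of cooperation survives these restrictions, and at what cost.

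Madhushani and Leonard \cite{ML20} posed this question for the multi-agent multi-armed bandit (MAMAB) problem, with foraging fishermen as the motivating example. They charged a fixed cost for each observation and added it to the sampling regret. For stationary rewards they proved that an agent that observes only while exploring has logarithmic total regret. The leading term of their bound does not improve with the size of the group. Their analysis also relies on a good patch staying good. When fish move, a patch that an agent has stopped visiting can become the best one at any time.

The nonstochastic bandit problem \cite{ACFS02} models such environments by allowing arbitrary reward sequences. A lone agent then has regret of order $\sqrt{NT}$. For $K$ agents with pooled information the regret per agent is $\sqrt{(1+N/K)T}$ up to logarithmic factors \cite{SBCA14,CGMM16}. The network algorithms of \cite{CGMM16,BM19}, and the recent one of \cite{QZC26} for heterogeneous rewards, exchange messages at every step, so their communication cost is linear in $T$. Sparse communication is studied for stationary rewards in \cite{CSGS20,NGR21,ML21}, and learning by watching others at no cost in \cite{JKL20}. In the paid observation problem of \cite{SBCA14} a single learner buys rewards of options that it selects.

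The closest recent result that we know of is \cite{Few26}. It shows that a learner with full information can have near-optimal regret while using only polylogarithmically many distinct experts. That learner sees all rewards and can react at once. An observer can do neither, and we prove that in general it needs polynomially many observations.

Our main contribution is the minimax total regret in the observation model of \cite{ML20} with nonstochastic rewards, as a function of $N$, $K$, $T$ and $c$. Up to logarithmic factors, $Q$ observations per agent add
\begin{align}\label{eq:psi}
\Psi(Q)=\min\left\{\frac TQ,\ \frac{\sqrt{NT}}{Q^{1/4}}\right\}
\end{align}
to the centralized sampling regret when $Q<N$, and add nothing when $Q\ge N$.

The second term in (\ref{eq:psi}) and the threshold have the following explanation. Let $B=T/Q$ be the time between observations. To keep its regret near $R\ll B$, an agent must catch by itself any option that gains $R$ between two observations. It therefore samples each option at rate $B/R^2$. At this rate it is slow to notice that an option is poor, and it loses $N\sqrt{BT}/R$ in total. Setting this loss equal to $R$ gives $R=\sqrt{NT}/Q^{1/4}$. With $N$ observations the agent can instead be told which options are poor, and the loss falls to $NB/R$.

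We use several known ideas. Options are divided among agents as in \cite{CSGS20}, and bits are encoded in actions as in \cite{BP19}. A base learner is improved in stages as in \cite{PR23,Few26}. Our selection rule is a form of the pick-a-winner rule of \cite{AAFL96}. Our weights follow the multi-rate and interval updates of \cite{GSV14,DGS15}, and the idea of hiding a short burst of reward appears in \cite{DGS15}. The new steps are a rule for abandoning options, the accompanying dichotomy in Lemma~\ref{lem:layer}, and a lower bound that weighs bursts against the information carried by observations.

Section~\ref{sec:problem} gives the problem and the sampling and observation rules. Sections~\ref{sec:samp} and \ref{sec:obs} bound the two kinds of regret, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:total} combines them. Section~\ref{sec:example} works through an example and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

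\section{Nonstochastic Multi-agent Multi-armed Bandit Problem}\label{sec:problem}

There are $N$ options, $K$ agents and a horizon $T$, with $2\le N\le T$. A table of rewards $X^t(i)\in[0,1]$ is fixed in advance and hidden from the agents. As in \cite{CGMM16,BM19}, agents that choose the same option at the same time receive the same reward. The agents are the nodes of a connected undirected graph $\mathcal G$. We fix a rooted spanning tree of $\mathcal G$, write $D$ for its depth, and write $\delta_k$ for the degree of agent $k$ in it. One can take $D$ to be the radius of $\mathcal G$.

At time $t$ agent $k$ uses its past information to select an option $\varphi_k^t$ and a set of neighbors to observe. We set $\I^t_{\{k,j\}}=1$ if it observes neighbor $j$, and $\I^t_{\{k,j\}}=0$ otherwise. The agent then sees $X^t(\varphi_k^t)$ and, for each observed $j$, the pair $(\varphi_j^t,X^t(\varphi_j^t))$. It receives no other information. For a cost $c>0$, its sampling regret and observation regret are
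\begin{align*}
R_s^k(T)&=\max_i\sum_{t=1}^TX^t(i)-\sum_{t=1}^TX^t(\varphi_k^t),\\
R_o^k(T)&=c\sum_{t=1}^T\sum_{j\ne k}\I^t_{\{k,j\}}.
\end{align*}
The minimax total regret is
\begin{align*}
\mathcal R^*=\inf_{\text{strategies}}\ \sup_X\ \frac1K\sum_{k=1}^K\E\left(R_s^k(T)+R_o^k(T)\right).
\end{align*}
The agents know $N,T,c$ and $\mathcal G$. They may share a random string that is independent of $X$, an assumption removed in Remark~\ref{rem:private}.

A \emph{plan} is a sequence $z=(z_t)$ of options, and option $i$ is identified with the constant plan. For an interval $I$ of times, the gain of $z$ over $z'$ is
\begin{align*}
G_I(z,z')=\sum_{t\in I}\left(X^t(z_t)-X^t(z'_t)\right).
\end{align*}

Our strategy depends on a budget $Q\ge1$. With sufficiently large absolute constants $C_0,C_1,C_2$, let
\begin{align*}
\sigma&=\sqrt{(1+N/K)T},\qquad L=\lceil C_0\log(NT)\rceil,\\
B&=\lceil C_1L^4(T/Q+D+\sqrt T)\rceil,\quad W=\min\{2B,T\}.
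\end{align*}
Time is divided into \emph{periods} of $B$ steps. The options are partitioned into sets $S_k$, $k\le\min\{K,N\}$, of size at most $\lceil N/K\rceil$. We call agent $k$ the \emph{owner} of $S_k$.

The strategy has three modes, with the following parameters.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
mode & $\Gamma$ & $\alpha$\\ \hline
1 & $0$ & $C_2L^{3/2}\sigma+W$\\
2 & $N\sqrt{WT}$ & $C_2L^{3/2}\sqrt{\sigma^2+\Gamma}$\\
3 & $NW$ & $C_2L^{3/2}\sqrt{\sigma^2+\Gamma}$\\ \hline
\end{tabular}
\end{center}
If $T/Q\le\sigma+D$ we use mode 1. Otherwise $Q<\sqrt T$ and $W=O(L^4T/Q)$. We then use mode 3 if $Q\ge N$, and whichever of modes 1 and 2 has the smaller $\alpha$ if $Q<N$. In every case
\begin{align}\label{eq:alpha}
\alpha=O\left(L^4\left(\sigma+D+\Psi(Q)\I_{\{Q<N\}}\right)\right).
\end{align}
Here and below, $O$ and $\Omega$ hide only absolute constants. If $\alpha>T$, the agents always choose option 1 and never observe, and our upper bounds are trivial. We therefore assume $\alpha\le T$.

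The shared string contains independent uniform variables $U_1,\dots,U_T$ on $[0,1]$, and a separate independent variable for every draw, flag and coin below. We first define some plans as functions of this string and of $X$. Lemma~\ref{lem:protocol} shows that the agents can compute the ones they need.

The basic routine tries to gain a prescribed amount over a given plan.

\begin{definition}\label{def:trial}
A \emph{trial} has a base plan $b$, a step $a\in[\alpha,T]$, a set $S$ of options, a window $w\le T$ and a start time $s$. It keeps \emph{monitors} $j$, each with a plan $z^j$, a tolerance $\pi_j$ and a window $w_j$. Monitor $0$ is $(b,a/256,T)$. There is also a monitor $(i,\pi,w)$ for each $i\in S$ and each $\pi\in\{a,2a,4a,\dots\}$ with $\pi\le w$. Let
\begin{align*}
\eta_j=L/\pi_j,\qquad q_j=2Lw_j/\pi_j^2,
\end{align*}
and $\omega_j(I)=\max\{1,\sqrt{|I|/w_j}\}$. Monitor $j$ has two disjoint \emph{slots} $A_j,A_j'\subset[0,1/2]$, each of length $q_j$. Initially all monitors are open and have weight $Z_j=1$. At each time $t\ge s$ the trial does the following.
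\begin{enumerate}
\item It draws an open monitor $j$ with probability proportional to $\eta_jZ_j$ and outputs $p_t=z^j_t$.
\item For each open $j$ it computes
\begin{align*}
\widehat y_j^{\,t}=\frac{\I_{\{U_t\in A_j\}}X^t(z_t^j)-\I_{\{U_t\in A_j'\}}X^t(p_t)}{q_j}
\end{align*}
and replaces $Z_j$ by $Z_j(1+\eta_j\widehat y_j^{\,t})+1$.
\item It permanently closes monitor $j\ne0$ if some interval $I\subseteq[s,t]$ satisfies
\begin{align}\label{eq:close}
\sum_{\tau\in I}\widehat y_j^{\,\tau}\le-\left(31L+2\omega_j(I)\right)\pi_j.
\end{align}
\item If $\sum_{\tau=s}^t\widehat y_0^{\,\tau}\le-2a$, the trial \emph{succeeds} and ends.
\end{enumerate}
A trial that does not succeed runs until time $T$. A monitor counts as open at time $t$ if its trial is running and it is open when that step begins.
\end{definition}

Trials are used in two ways. Owners watch their own options closely, and everyone watches all options loosely.

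\begin{definition}\label{def:layer}
A \emph{layer} with step $a$ turns a plan $b$ into a plan $b'$. All its trials have base $b$ and step $a$.
\begin{enumerate}
\item Owner $k$ has up to $L$ \emph{scouting trials} $(k,n)$, with set $S_k$ and window $T$. Trial $(k,1)$ starts at time 1. If $(k,n)$ succeeds in period $r$ and $n<L$, then $(k,n+1)$ starts at the beginning of period $r+2$, provided this is within the horizon.
\item Trial $(k,n)$ is \emph{flagged} with probability $2^{n-L}$. The \emph{selected} trial is the flagged trial that starts first, with ties going to the smallest $k$.
\item The \emph{sweep} is the trial with all $N$ options, window $W$ and start time 1.
\item In mode 3, each monitor $(i,\pi,W)$ of the sweep has an \emph{audit}, assigned to the owner of $i$. This is a copy $(i,\pi,T)$ with its own $q_j$, $\omega_j$ and slots. It has no weight. It computes its estimates against the output of the sweep and applies test (\ref{eq:close}). If it closes in period $r$, the audited monitor is closed at the end of period $r+1$, unless it has closed already.
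\item A fair coin is tossed. On heads the layer \emph{adopts} the selected trial, if there is one. On tails it adopts the sweep. The plan $b'$ equals the output of the adopted trial while that trial runs, and equals $b$ at all other times.
\end{enumerate}
\end{definition}

Let $a_0$ be the largest number of the form $2^n\alpha$ that is at most $T$. Starting from the constant plan $1$, we apply $J=896L$ layers with each of the steps $a_0,a_0/2,\dots,\alpha$, in this order. There are $O(L^2)$ layers, and we call the final plan $f$. All layers run at the same time, since $b'_t$ depends on $b$ only through $b_1,\dots,b_t$.

Each layer has three families of slots. One is reused by all its scouting trials, one serves its sweep, and one is reused by all owners for their audits. Apart from this reuse, all slots are disjoint. In mode 1 we have $a>W$, so the sweep has only monitor $0$. In the other modes $NW\le\Gamma$. A layer therefore needs length $O(L(\sigma^2+\Gamma)/a^2)$. The total is $O(L^2(\sigma^2+\Gamma)/\alpha^2)$, which is at most $1/2$ for large $C_2$.

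\begin{definition}\label{def:sampling}
The \emph{sampling rule} for agent $k$ is as follows. In a heads layer it \emph{operates} its own scouting trials until the selected trial starts, and afterwards only the selected trial. In a tails layer it operates the sweep and its own audits. Define $\psi_k^t=z_t^j$ if $U_t\in A_j$ for an open monitor or audit $j$ that it operates. Define $\psi_k^t=p_t$, the output of the corresponding trial, if $U_t\in A_j'$ for such a $j$. Otherwise define $\psi_k^t=f_t$. The agent chooses $\varphi_k^t=\psi_k^t$ except when it is sending a bit.
\end{definition}

Call a step \emph{free} if $U_t>1/2$. At a free step an agent can send a bit by choosing option 1 or option 2, and a neighbor can read the bit by observing.

\begin{definition}\label{def:observation}
Under the \emph{observation rule}, agents observe only tree neighbors, and only to read the following transfers. They take place in the free steps of each complete period $r+1\ge2$.
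\begin{enumerate}
\item In every heads layer whose selected trial has not started, each owner with a flagged trial due to start in period $r+2$ proposes its index. The least proposal for each layer is computed up the tree and sent back down.
\item In mode 3, the names of the operated audits that closed in period $r$ are sent up the tree, and the full list is sent back down.
\end{enumerate}
The schedule is given in the proof of Lemma~\ref{lem:protocol}. Call $(U_t)$ \emph{regular} if every complete period has at least $B/4$ free steps. If it is not regular, all agents choose option 1 throughout and never observe.
\end{definition}

\section{Performance Analysis}\label{sec:analysis}

Fix the table $X$. Let $i^*$ be an option with the largest total reward, let $k^*$ be its owner, and let $\rho(z)=G_{[1,T]}(i^*,z)$ be the regret of plan $z$.

\subsection{Sampling Regret Analysis}\label{sec:samp}

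We begin with concentration bounds. They cover all trials of all layers, whether or not an agent operates them.

\begin{lemma}\label{lem:conc}
There is an event $\mathcal H$ of probability at least $1-1/T$ on which the following holds. If $j$ is a monitor or audit of a trial with output $p$, and $j$ is open throughout an interval $I$, then
\begin{align}\label{eq:est}
\Big|\sum_{t\in I}\widehat y_j^{\,t}-G_I(z^j,p)\Big|\le2\pi_j\omega_j(I).
\end{align}
If moreover $j$ is a monitor and $|I|\le w_j$, then
\begin{align}\label{eq:track}
G_I(z^j,p)\le4\pi_j.
\end{align}
\end{lemma}

Next we show that a trial stays close to its base, and that options are abandoned neither too early nor too late.

\begin{lemma}\label{lem:trial}
On $\mathcal H$, consider a trial with base $b$, step $a$ and output $p$, and an interval $I$ in its lifetime.
\begin{enumerate}
\item[(a)] We have $-a/64\le G_I(p,b)\le3a$. If the trial succeeds and $I$ is its whole lifetime, then $G_I(p,b)\ge a$.
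\item[(b)] If a monitor $(i,\pi,w)$ is ever closed, then $G_{I'}(b,i)\ge28L\pi$ for some interval $I'$.
\item[(c)] If a monitor or audit $j$ is open throughout $I$, then $G_I(p,z^j)\le O(L\pi_j\sqrt{T/w_j})$. For an audited monitor, $G_I(p,z^j)\le O(L\pi_j)$.
\end{enumerate}
\end{lemma}

The key step is a dichotomy for a plan with large regret. Either $k^*$ succeeds so often that the group is likely to select a successful trial despite the delay, or the sweep succeeds. This holds even though the sweep abandons options. Call a layer \emph{favorable} in either of two cases:
\begin{enumerate}
\item[(F1)] trial $(k^*,L)$ starts, the coin shows heads, and the selected trial succeeds;
\item[(F2)] trial $(k^*,L)$ does not start and the coin shows tails.
\end{enumerate}

\begin{lemma}\label{lem:layer}
Consider a layer with step $a$, input $b$ and output $b'$.
\begin{enumerate}
\item[(a)] Given all the randomness except the coins and flags of this and later layers, the layer is favorable with probability at least $1/8$.
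\item[(b)] On $\mathcal H$ we have $\rho(b')\le\rho(b)+a/64$. If in addition the layer is favorable and $\rho(b)>14La$, then $\rho(b')\le\rho(b)-a$.
\end{enumerate}
\end{lemma}

Iterating Lemma~\ref{lem:layer} bounds $\rho(f)$, and Lemma~\ref{lem:trial} bounds the cost of exploring in the slots. This gives the following result.

\begin{theorem}\label{thm:ideal}
For every agent $k$ we have $\E(\rho(\psi_k))\le O(L\alpha)$.
\end{theorem}

Lemmas~\ref{lem:conc}--\ref{lem:layer} and Theorem~\ref{thm:ideal} are proved in the Appendix.

\subsection{Observation Regret Analysis}\label{sec:obs}

\begin{lemma}\label{lem:protocol}
The sequence $(U_t)$ is regular with probability at least $1-1/T$. When it is regular, each agent can carry out Definitions~\ref{def:sampling} and \ref{def:observation} from its own information. Each agent sends at most $V$ bits and observes each tree neighbor at most $V$ times, where $V=O(L^4\min\{Q,\sqrt T\})$.
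\end{lemma}

The proof is in the Appendix. We can now state the achievable trade-off.

\begin{theorem}\label{thm:upper}
For every $Q\ge1$, every table and every agent $k$,
\begin{align*}
\E\left(R_s^k(T)\right)&\le O\left(L^5\left(\sigma+D+\Psi(Q)\I_{\{Q<N\}}\right)\right),\\
R_o^k(T)&\le O\left(c\,\delta_kL^4Q\right)\quad\text{with certainty.}
\end{align*}
\end{theorem}

\emph{Proof:} When $(U_t)$ is regular, $\varphi_k$ and $\psi_k$ differ in at most $V$ steps. Hence $\E(R_s^k(T))\le\E(\rho(\psi_k))+V+2$. Now apply Theorem~\ref{thm:ideal}, Lemma~\ref{lem:protocol} and (\ref{eq:alpha}). \hfill$\square$

\begin{remark}\label{rem:private}
Shared randomness can be removed by Newman's argument \cite{N91}. Let the agents round rewards down to multiples of $1/T$, which changes regret by at most 2. There are $(T+1)^{NT}$ rounded tables. Draw a list of $O(T^2(NT\log T+\log K))$ independent strings. By Hoeffding's inequality and a union bound, some such list has average regret within 1 of the expected regret for every rounded table and every agent. Fix this list. The root privately draws an index into it and sends the index down the tree before the strategy starts. This takes $O(D\log(NKT))$ steps and $O(\log(NKT))$ observations per agent.
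\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

The first bound is the standard one for a centralized team (compare \cite{ACFS02,SBCA14}). We include its short proof in the Appendix.

\begin{lemma}\label{lem:central}
There is a distribution on tables under which every strategy has $\frac1K\sum_k\E(R_s^k(T))\ge\sigma/64$.
\end{lemma}

The second bound is specific to observation. It applies to each agent separately, however many neighbors that agent has.

\begin{theorem}\label{thm:lower}
Let $\beta=2^{15}\log(2N)$ and $1\le Q\le N/\beta$. There is a distribution on tables with the following properties, for every graph, strategy and agent $k$. First, $\E(R_s^k(T))\ge0$. Second, if agent $k$ makes at most $Q$ observations in expectation, then
\begin{align*}
\E\left(R_s^k(T)\right)\ge\Omega(\Psi(Q)).
\end{align*}
\end{theorem}

The proof is in the Appendix.

\subsection{Total Expected Cumulative Regret}\label{sec:total}

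We now come to the main result.

\begin{theorem}\label{thm:main}
Let
\begin{align*}
\Phi=\min\left\{\sqrt{cT},\ (cN^2T^2)^{1/5},\ cN,\ \sqrt{NT}\right\}.
\end{align*}
For every connected graph, $2\le N\le T$ and $c>0$,
\begin{align*}
\Omega\left(\sigma+\frac{\Phi}{\log(2N)}\right)\le\mathcal R^*\le O\left(L^5(\sigma+\Phi+D)\right).
\end{align*}
Thus $\mathcal R^*$ equals $\sigma+\Phi$ up to logarithmic factors whenever $D\le\sigma+\Phi$, and in particular whenever $T\ge D^2$.
\end{theorem}

\emph{Proof:} We start with the upper bound. If $\Phi=\sqrt{NT}$, each agent runs Exp3 alone, which has expected regret $O(\sqrt{NT\log N})$ \cite{ACFS02}. Otherwise $c\le\sqrt{NT}$, and so $\Phi\ge c$. Use Theorem~\ref{thm:upper} with $Q=\Phi/c$. Since $\sum_k\delta_k<2K$, the average observation regret is $O(L^4\Phi)$. According to whether the first, second or third term defines $\Phi$, we have $T/Q=\Phi$, or $\sqrt{NT}/Q^{1/4}=\Phi$, or $Q=N$. In each case $\Psi(Q)\I_{\{Q<N\}}\le\Phi$.

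For the lower bound, Lemma~\ref{lem:central} gives $\mathcal R^*\ge\sigma/64$. If $N<\beta$, then $N$ is bounded by an absolute constant and $\Phi\le\sqrt{NT}=O(\sigma)$, so we are done. Otherwise let $Q=\max\{1,\Phi/(c\beta)\}$, which is at most $N/\beta$. By Theorem~\ref{thm:lower}, every agent has expected total regret at least $\min\{cQ,\Omega(\Psi(Q))\}$, and $cQ\ge\Phi/\beta$. If $Q=1$, then $\Psi(Q)=\sqrt{NT}\ge\Phi$. If $Q>1$, then $Q\le\Phi/c$, and $\Psi(Q)\ge\Phi$ follows from $\Phi^2\le cT$ and $\Phi^5\le cN^2T^2$. \hfill$\square$

\begin{remark}
With $Q=N$ and $T\ge D^2$, every agent has the centralized sampling regret up to logarithmic factors, and the average observation regret is $O(cN\log^4T)$. The near-logarithmic observation cost sought in \cite{ML20} is therefore attainable without stationarity or reward gaps, together with the full benefit of the group. By comparison, communicating at every step as in \cite{CGMM16,BM19,QZC26} would cost at least $cT$, and never observing gives regret of order $\sqrt{NT}$.
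\end{remark}

\section{An Example}\label{sec:example}

Consider the star graph used in \cite{ML20}, with $K\ge N$ agents and $T=N^{9/4}$. Here $D=1$, and Theorem~\ref{thm:main} gives five regimes as the cost grows. Logarithmic factors are omitted in the table, and all quantities are averages over agents.
\begin{center}\footnotesize
\begin{tabular}{|c|c|c|}
\hline
cost $c$ & regret $\mathcal R^*$ & observations\\ \hline
up to $N^{1/8}$ & $\sqrt T$ & $N$\\
$N^{1/8}$ to $N^{1/4}$ & $cN$ & $N$\\
$N^{1/4}$ to $N^{7/12}$ & $\sqrt{cT}$ & $\sqrt{T/c}$\\
$N^{7/12}$ to $N^{13/8}$ & $(cN^2T^2)^{1/5}$ & $(NT/c^2)^{2/5}$\\
above $N^{13/8}$ & $\sqrt{NT}$ & $0$\\ \hline
\end{tabular}
\end{center}
The threshold is most visible for $T\ge N^{5/2}$. For large $N$, an agent limited to $N/\beta$ observations then has sampling regret $\Omega(N^{1/4}\sqrt T)$, while $O(NL^4)$ observations per tree neighbor give $O(L^5\sqrt T)$.

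\section{Conclusions}\label{sec:concl}

We considered the MAMAB problem with costly observations and arbitrary reward sequences. We gave a sampling rule and an observation rule, and proved matching lower bounds. Together they determine the minimax total regret up to logarithmic factors on every connected graph of radius at most $\sqrt T$.

We have not optimized the constants or the powers of the logarithm. Our bounds are worst-case bounds and do not replace the gap-dependent bounds of \cite{ML20}. The upper bound assumes that agents follow the protocol and that simultaneous samples of an option agree. We do not know whether the same rate holds when each agent's rewards carry independent noise.

\begin{appendix}

\pf{Lemma~\ref{lem:conc}}
Let $\E_t$ denote expectation given all coins and flags, $U_1,\dots,U_{t-1}$, and all draws up to and including time $t$. Fix a trial, a monitor or audit $j$, and an interval $I$, and drop the index $j$. Put $y^t=X^t(z_t)-X^t(p_t)$ when $j$ is open, and $y^t=\widehat y^{\,t}=0$ otherwise. Then
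\begin{align*}
\E_t\widehat y^{\,t}=y^t,\quad \E_t(\widehat y^{\,t})^2\le\frac2q,\quad |\eta\widehat y^{\,t}|\le\frac{\pi}{2w}\le\frac12.
\end{align*}
For $|\theta|\le\eta$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E_te^{\theta\widehat y^{\,t}}\le\exp(\theta y^t+2\theta^2/q)$. Take $\theta=\pm\eta/\omega(I)$ and apply Markov's inequality to the resulting supermartingales. Except with probability $2e^{-L}$,
\begin{align*}
\Big|\sum_{t\in I}(\widehat y^{\,t}-y^t)\Big|\le\frac L{|\theta|}+\frac{2|\theta||I|}q\le2\pi\omega(I).
\end{align*}
This is (\ref{eq:est}).

For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Since $4\eta^2/q=2L/w$, it follows that
\begin{align*}
\E_t(1+\eta\widehat y^{\,t})^{-1}\le\exp(-\eta y^t+2L/w).
\end{align*}
So if $|I|\le w$, then except with probability $e^{-L}$,
\begin{align}\label{eq:prod}
\eta\sum_{t\in I}y^t\le3L+\log\prod_{t\in I}(1+\eta\widehat y^{\,t}).
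\end{align}
Weights are always at least 1. If monitor $j$ is open throughout $I$, the product in (\ref{eq:prod}) is therefore at most its weight at the end of $I$.

It remains to bound the weights. Let closed monitors keep their last weight. Because $p_t$ is drawn with probabilities proportional to $\eta_jZ_j$, the sum $\sum_j\eta_jZ_jy_j^t$ has mean zero over this draw. Hence a trial with $n$ monitors has $\E\sum_jZ_j\le n(T+1)$ at every time. At a given time, all its weights are at most $e^L$ except with probability $n(T+1)e^{-L}$. Then (\ref{eq:prod}) gives $\sum_Iy^t\le4L/\eta=4\pi$, which is (\ref{eq:track}).

There are $O(L^2)$ layers, at most $NL+1$ trials per layer, $O(NL)$ monitors and audits per trial, and at most $T^2$ intervals. The total failure probability is $O(L^4N^2T^2e^{-L})$, which is at most $1/T$ for large $C_0$. \hfill$\square$

\pf{Lemma~\ref{lem:trial}}
(a) Inequality (\ref{eq:track}) for monitor $0$ gives $G_I(p,b)\ge-a/64$. Suppose the trial starts at $s$ and is running at $t$. It had not succeeded at $t-1$, so (\ref{eq:est}) gives $G_{[s,t]}(p,b)\le2a+a/128+1$. Every interval in the lifetime is the difference of two initial intervals. Hence
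\begin{align*}
G_I(p,b)\le2a+a/128+1+a/64\le3a,
\end{align*}
since $a\ge2$. On success, (\ref{eq:est}) gives a gain of at least $2a-a/128\ge a$.

(b) Either the monitor or its audit met (\ref{eq:close}) on some interval $I'$. By (\ref{eq:est}), $G_{I'}(p,i)\ge31L\pi$. By (a), $G_{I'}(b,i)\ge31L\pi-3a\ge28L\pi$.

(c) For $j=0$ the claim follows from (a). For any other $j$, test (\ref{eq:close}) was not met on $I$ with its last step removed. By (\ref{eq:est}),
\begin{align}\label{eq:open}
G_I(p,z^j)\le\left(31L+4\omega_j(I)\right)\pi_j+1,
\end{align}
and $\omega_j(I)\le\sqrt{T/w_j}$. For an audited monitor, split $I$ into the part in which the audit is open and the rest. Apply (\ref{eq:open}) to the audit on the first part and to the monitor on the second. The audit has window $T$ and the second part has length at most $W$, so $\omega=1$ both times. \hfill$\square$

\pf{Lemma~\ref{lem:layer}}
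(a) Under the conditioning, the start time and outcome of every trial of the layer are fixed. If $(k^*,L)$ does not start, (F2) has probability $1/2$.

Suppose it starts. It is flagged with probability 1, so some trial is selected. Order the scouting trials that start by start time and then by owner. A trial is selected exactly when it is flagged and no earlier trial is. If $(k,n)$ starts and $n\ge2$, then $(k,n-1)$ is earlier, is successful, and has half the flag probability. Hence
\begin{align*}
\Prob\left((k,n)\text{ selected}\right)\le2\,\Prob\left((k,n-1)\text{ selected}\right).
\end{align*}
Let $x$ be the probability that the selected trial succeeds. The map $(k,n)\mapsto(k,n-1)$ is injective, so unsuccessful trials with $n\ge2$ are selected with total probability at most $2x$. Trials with $n=1$ are selected with total probability at most $N2^{1-L}\le1/4$. Thus $1\le3x+1/4$, so $x\ge1/4$ and (F1) has probability at least $1/8$.

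(b) The first claim, and the second in case (F1), follow from Lemma~\ref{lem:trial}(a). In case (F2) it suffices to show that the sweep succeeds. We suppose that it does not, so that it runs throughout $[1,T]$, and we show that $\rho(b)\le14La$.

Owner $k^*$ starts at most $L-1$ trials. Thus $[1,T]$ is a union of at most $2L-2$ disjoint intervals, which we call pieces. Each piece is either the lifetime of one of these trials or a gap that follows a success. A gap has length at most $W$.

Let $\Delta=\max_IG_I(b,i^*)$, where the empty interval is allowed, and let $I_0$ attain the maximum. Let $\pi$ be the smallest of $a,2a,4a,\dots$ with $28L\pi>\Delta$. By Lemma~\ref{lem:trial}(b), no monitor of this layer with option $i^*$ and tolerance $\pi$ is ever closed.

We claim that $G_I(i^*,b)\le7\pi$ for every interval $I$ inside a piece. If the piece is a lifetime, consider that scouting trial. If it is a gap, consider the sweep. In both cases the trial contains option $i^*$, runs throughout $I$, and has window $w\ge|I|$. If $\pi>w$, the claim holds because $G_I(i^*,b)\le|I|$. Otherwise the monitor $(i^*,\pi,w)$ exists and is open. Then (\ref{eq:track}) and Lemma~\ref{lem:trial}(a) give $G_I(i^*,b)\le4\pi+3a\le7\pi$.

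The complement of $I_0$ consists of at most $2L$ intervals, each inside a piece. Therefore
\begin{align*}
\rho(b)\le14L\pi-\Delta.
\end{align*}
If $\pi=a$, this is at most $14La$. If $\pi>a$, minimality gives $\Delta\ge14L\pi$, and so $\rho(b)\le0$. \hfill$\square$

\pf{Theorem~\ref{thm:ideal}}
We bound the two terms of $\rho(\psi_k)=\rho(f)+G_{[1,T]}(f,\psi_k)$.

By Lemma~\ref{lem:layer}(a), the number of favorable layers with a given step dominates a binomial variable with parameters $J$ and $1/8$. By Chernoff's bound it is at least $J/16=56L$, except with probability $e^{-J/64}=e^{-14L}$. So with probability at least $1-2/T$, this holds for every step and $\mathcal H$ occurs. We work on this event.

Suppose the plan entering the layers with step $a$ has regret at most $56La$. These layers can increase regret by at most $Ja/64=14La$ in total. If one of their inputs has regret at most $14La$, their last output has regret at most $28La$. If not, every favorable layer lowers regret by at least $a$, and the last output has regret at most $56La-56La+14La$. In both cases it is at most $56L(a/2)$. The initial plan has regret at most $T\le2a_0$, so induction gives $\rho(f)\le28L\alpha$. Hence $\E(\rho(f))\le28L\alpha+2$.

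For each monitor or audit $j$, let $I_j$ be the interval in which it is open and operated by agent $k$. Let $p^j$ be the output of its trial. Whether $t\in I_j$, and the values $f_t$, $z_t^j$ and $p_t^j$, are fixed under the conditioning in $\E_t$. Averaging over each $U_t$ gives
\begin{align}\label{eq:probe}
&\E\,G_{[1,T]}(f,\psi_k)\nonumber\\
&\quad=\E\sum_jq_j\left(G_{I_j}(f,z^j)+G_{I_j}(f,p^j)\right)\nonumber\\
&\quad=\E\sum_jq_j\left(G_{I_j}(p^j,z^j)+2G_{I_j}(f,p^j)\right).
\end{align}
The sum is at most $T$, because the slots in use at one time are disjoint. The complement of $\mathcal H$ therefore contributes at most 1.

On $\mathcal H$, let $j$ belong to a layer with input $b$ and step $a$. Applying Lemma~\ref{lem:trial}(a) to this and all later layers gives $G_{I_j}(f,b)\le6Ja$. Also $G_{I_j}(b,p^j)\le a/64$. Thus $G_{I_j}(f,p^j)\le O(L\pi_j)$. By Lemma~\ref{lem:trial}(c), the term for $j$ in (\ref{eq:probe}) is at most $O(L^2\sqrt{w_jT}/\pi_j)$, and at most $O(L^2W/\pi_j)$ if $j$ is audited.

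The tolerances form a geometric sequence, and $\lceil N/K\rceil T\le\sigma^2$. So in a layer with step $a$:
\begin{itemize}
\item each of the at most $L+1$ scouting trials operated by agent $k$ contributes $O(L^2\sigma^2/a)$;
\item its audits together contribute $O(L^2\sigma^2/a)$;
\item the sweep contributes $O(L^2(T+\Gamma)/a)$, in each of the three modes.
\end{itemize}
The sum of $1/a$ over all layers is $O(L/\alpha)$. Hence (\ref{eq:probe}) is at most $O(L^4(\sigma^2+\Gamma)/\alpha)+1$. This is $O(L\alpha)$, because $\alpha^2\ge L^3(\sigma^2+\Gamma)$. \hfill$\square$

\pf{Lemma~\ref{lem:protocol}}
By Hoeffding's inequality, $(U_t)$ fails to be regular with probability at most $Te^{-B/8}\le1/T$. All agents know which steps are free, so they can follow a common schedule.

The first transfer concerns a vector of $O(L^2)$ entries with $O(L)$ bits each. It moves up the tree one depth at a time, with each agent taking entrywise minima, and then moves down. This takes $O(L^3D)$ free steps and $O(L^3)$ bits per edge in each period.

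For the second transfer, there are at most $M=O(NL^3)$ audits in all, and each closes at most once. Group the free steps into ticks of $O(L)$ steps, enough for one name or an end mark. An agent at depth $d\ge1$ starts at tick $D-d+1$. It sends one queued name per tick, and sends the end mark at the first tick at which its queue is empty. Its parent observes it from its starting tick until the end mark, and adds the names to its own queue.

Children start one tick before their parent and never pause. An agent's queue can therefore be empty only after all its children have finished, so no name is lost. The root has the full list after $D+M+1$ ticks. From that fixed time the list and an end mark are relayed down, with a delay of one tick per depth. Children again observe from the known starting tick until the end mark. This takes $O(L(D+M))$ free steps. Each edge carries $O(L)$ bits per name and $O(L)$ further bits per period.

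In mode 3 we have $N\le Q<\sqrt T$. In every mode, the transfers therefore fit into $B/4$ free steps when $C_1$ is large. All children read the same downward bits, so we can take
\begin{align*}
V=O\left(L^3T/B+NL^4\I_{\{\text{mode }3\}}\right),
\end{align*}
which is $O(L^4\min\{Q,\sqrt T\})$.

Finally, we check by induction on $t$ that each agent knows the state of everything it operates. A selected trial that starts at time 1 is identified by the shared flags. One that starts in period $r+2$ is known to its owner by the end of period $r$, and is announced in period $r+1$. Closures caused by audits are likewise announced before they take effect. At time $t$ the agent can thus compute the outputs layer by layer from the shared draws. An estimate $\widehat y_j^{\,t}$ needs a reward only when $U_t\in A_j\cup A_j'$. Such a step is not free, and the agent then samples exactly the option needed. \hfill$\square$

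\pf{Lemma~\ref{lem:central}}
Let $\tau=T\min\{1,K/N\}\ge1$ and $\epsilon=1/(8\sqrt\tau)$. Rewards are independent Bernoulli variables. A uniformly random option $i_0$ has mean $1/2+\epsilon$ and the others have mean $1/2$. We use the bound
\begin{align}\label{eq:kl}
\mathrm{kl}\left(\tfrac12,\tfrac12+\epsilon\right)\le4\epsilon^2\quad\text{for }0\le\epsilon\le1/4.
\end{align}
Compare this with the law in which all means are $1/2$. Under that law, the expected number of times at which some agent samples $i_0$ is at most $\tau$. By the chain rule, the divergence between the two joint laws of $i_0$ and the history of the group is at most $4\epsilon^2\tau$. By Pinsker's inequality, the expected fraction of choices equal to $i_0$ is at most $1/N+\epsilon\sqrt{2\tau}\le3/4$. The average regret is therefore at least $\epsilon T/4\ge\sigma/64$. \hfill$\square$

\pf{Theorem~\ref{thm:lower}}
The hypothesis implies $N\ge2^{15}$. Define
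\begin{align*}
n&=32\lceil Q\rceil,& \ell&=\lfloor T/n\rfloor,& h&=\lceil N/8\rceil,\\
u&=\left\lceil\frac{T}{Nn^{3/2}}\right\rceil,& v&=\frac{un}{16},
\end{align*}
and let $\epsilon=1/(32\sqrt u)$ and $\gamma=1/(32\sqrt v)$. Then $v$ is an integer, $n\le64Q\le T$, $\ell\ge T/(2n)$ and $u-1\le\ell/2$. Divide the first $n\ell$ steps into $n$ blocks of length $\ell$.

Label each option \emph{live} or \emph{dead} by an independent fair coin. Independently, draw a uniform option $i_0$ and a uniform block $r_0$. Given these, rewards are independent Bernoulli variables. Under $\Prob_0$, live options have mean $1/2$ and dead options have mean $1/2-\gamma$. The law $\Prob_1$ is the same, except that if $i_0$ is live it has mean $1/2+\epsilon$ in block $r_0$. Our distribution is $(\Prob_0+\Prob_1)/2$.

Given the labels, $i_0$ and $r_0$, one option has the largest mean at every time. Expected sampling regret is therefore at least the expected sum of the gaps between that mean and the mean of the chosen option. These gaps are nonnegative, which proves the first property.

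Now suppose agent $k$ makes at most $Q$ observations in expectation, and hence at most $2Q$ under $\Prob_0$. It suffices to show that its regret is $\Omega(\Psi(Q))$ under one of the two laws. We say that an option becomes \emph{heavy} when agent $k$ samples it for the $v$th time.

\emph{Case 1: under $\Prob_0$, at least $h$ options become heavy with probability at least $1/8$.}
We show that the observations are too few to steer the agent away from dead options.

For a fixed string $\xi$ of $\lfloor64Q\rfloor$ pairs in $\{1,\dots,N\}\times\{0,1\}$, define a single-agent algorithm. It runs the strategy of agent $k$ and answers the successive observations with the entries of $\xi$, and with a fixed pair once these run out. Let $F_\xi$ be the event that in this run at least $h$ options become heavy and fewer than $h/4$ of the first $h$ of them are dead.

For this algorithm, let $\Prob'$ be the law obtained from $\Prob_0$ by giving the first $v$ samples of every option mean $1/2$. Under $\Prob'$, the label of an option has had no effect on the history when the option becomes heavy. The labels of successive heavy options are thus independent fair coins. Hoeffding's inequality gives $\Prob'(F_\xi)\le e^{-h/8}\le e^{-N/64}$.

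The likelihood ratio $\Lambda=d\Prob_0/d\Prob'$ of the labels and the history is a product of at most $Nv$ factors. Each has conditional second moment $1+4\gamma^2$ under $\Prob'$. So $\E'\Lambda^2\le e^{4\gamma^2Nv}=e^{N/256}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Prob_0(F_\xi)\le\sqrt{e^{-N/64}\,e^{N/256}}\le e^{-N/256}.
\end{align*}
There are at most $(2N)^{64Q}\le e^{N/512}$ strings. Running all these algorithms on the same table and with the same internal randomness, we get $\Prob_0(\bigcup_\xi F_\xi)\le e^{-N/512}$.

By Markov's inequality, agent $k$ makes at most $64Q$ observations except with probability $1/32$. When it does, its choices coincide with those of the algorithm for some $\xi$. So with probability at least
\begin{align*}
\tfrac18-\tfrac1{32}-e^{-N/512}-2^{-N}\ge\tfrac1{16},
\end{align*}
some option is live and at least $h/4$ dead options are heavy. Therefore
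\begin{align*}
\E_0\left(R_s^k(T)\right)\ge\frac{\gamma vh}{64}=\Omega(N\sqrt{un})=\Omega\left(\frac{\sqrt{NT}}{Q^{1/4}}\right).
\end{align*}

\emph{Case 2: that probability is less than $1/8$.}
Let $A$ be the event that $i_0$ is live and that, in block $r_0$, agent $k$ makes no observation and samples $i_0$ fewer than $u$ times. Under $\Prob_0$ the pair $(i_0,r_0)$ is independent of the labels and the play. The event $A$ can fail only in the following ways.
\begin{itemize}
\item Option $i_0$ is dead. This has probability $1/2$.
\item Option $i_0$ is heavy at time $T$. This has probability at most $1/8+(h-1)/N\le1/4$.
\item Option $i_0$ is never heavy but is sampled at least $u$ times in block $r_0$. This has probability at most $v/(un)=1/16$.
\item The agent observes in block $r_0$. This has probability at most $2Q/n\le1/16$.
\end{itemize}
Hence $\Prob_0(A)\ge1/8$.

Reveal the labels, $i_0$, $r_0$, the internal randomness of all agents, and the table before block $r_0$. Then reveal the rewards of agent $k$ in this block one at a time. Stop as soon as it decides to observe, or to sample $i_0$ for the $u$th time in the block. This record determines $A$. Its laws under $\Prob_0$ and $\Prob_1$ differ only in at most $u-1$ Bernoulli samples. By (\ref{eq:kl}) their divergence is at most $4u\epsilon^2=1/256$. Pinsker's inequality gives $\Prob_1(A)\ge1/8-\sqrt{1/512}\ge1/16$.

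On $A$, the agent has a gap of at least $\epsilon$ in at least $\ell/2$ steps. Since $u\le2\max\{1,T/(Nn^{3/2})\}$,
\begin{align*}
\E_1\left(R_s^k(T)\right)\ge\frac{\epsilon\ell}{32}=\Omega\left(\frac T{n\sqrt u}\right)=\Omega(\Psi(Q)).
\end{align*}
\hfill$\square$

\end{appendix}

\end{document}
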